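# The Price of Decoupling: Measurement Limits of Relaxed Covariance-Based Two-Dimensional Harmonic Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Wang, Tian, Leus and Zhang accelerate covariance-based two-dimensional (2D) harmonic retrieval by deleting the positive semidefinite (PSD) constraint on the covariance and keeping only a small decoupled constraint. This paper determines what the deletion costs when the measurements may be designed freely. Consider $K$ uncorrelated sources, an $M\times N$ aperture with $K\le 2\min\{M,N\}-4$, and exact data. Recovery means that the true covariance is the unique solution. We prove that the best design needs $\Theta(K^2)$ real linear measurements. Below a constant multiple of $K^2$, and for large $K$, every design fails for almost all frequencies and all positive powers. A diamond of $K^2/2+O(K)$ lags succeeds for almost all frequencies. In this range, the relaxation therefore recovers only $O(M')$ generic sources from $M'$ channels, whatever the array or beamformer. With a suitable array, the unrelaxed program recovers order $M'^2$.**

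***Index Terms*—2D harmonic retrieval, decoupled atomic norm, difference coarray, semidefinite relaxation, sample complexity.**

## I. Introduction

Covariance processing allows $M'$ sensors to locate order $M'^2$ uncorrelated sources, because each pair of sensors supplies one lag of the difference coarray [4]. In two dimensions, the usual gridless programs that exploit this gain impose an expensive PSD constraint on a two-level Toeplitz matrix.

Zhang *et al.* [1] collect the distinct covariance entries in a redundancy-reduction (RR) matrix and apply decoupled atomic norm minimization (D-ANM) [2] to it. Their first program, RR-D-ANM, retains the large PSD constraint. Their second, RR-D-ANM-R, deletes it, which lowers the complexity from $O(N^9)$ to $O(N^{6.5})$ on a square aperture. Mao *et al.* [3] use essentially the same relaxed program to fill coarray holes.

This paper asks whether *any* choice of sensors or compression matrix lets the relaxed program keep the coarray gain. For exact recovery at large aperture, the answer is no. The contributions are the following.

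- For every design with $m$ real linear measurements, RR-D-ANM-R fails for almost all frequencies once $K$, $2M-1$ and $2N-1$ are all at least $16\lceil\sqrt m\rceil+9$. No randomness or incoherence is assumed.
- A diamond of $m$ lags inside the aperture recovers almost all scenes with up to $\sqrt{2m}-4$ sources. For a class of hole-free coarrays that do not fill the aperture, we locate the threshold to within three sources.
- On one explicit array, RR-D-ANM-R recovers $(1-o(1))M'$ generic sources and RR-D-ANM recovers $(1/16-o(1))M'^2$.
- The nearly linear sampling guarantee of [1, Theorem 1], read as a statement of unique recovery, does not hold for positive powers.

Section II gives the model and earlier work, and Section III states the results. Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

*Notations:* $\mathrm i$ is the imaginary unit, $\mathbf 1$ is the all-ones vector, and $e_a$ is a standard basis vector. $\mathrm T(u)$ is the Hermitian Toeplitz matrix with entries $u_{j-j'}$. For a function space $\Phi$ and a list of points $F$, $\Phi|_F$ is the space of value vectors on $F$. "Almost all" refers to Lebesgue measure.

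## II. Signal Model and Prior Art

### A. Signal Model

A *scene* consists of frequency pairs $(f_a,g_a)$ and powers $r_a>0$, for $a=1,\dots,K$. Let $\alpha(f)=(e^{2\pi\mathrm ijf})_{|j|<M}$ and $\beta(g)=(e^{2\pi\mathrm ilg})_{|l|<N}$. The RR matrix of the scene is

$$Z=\sum_{a=1}^K r_a\,\alpha(f_a)\beta(g_a)^T=ARB^T,\tag{1}$$

where $R=\mathrm{diag}(r_a)$, and $A$ and $B$ have columns $\alpha(f_a)$ and $\beta(g_a)$. It is conjugate-symmetric: $Z_{-j,-l}=\overline{Z_{jl}}$. The covariance $\mathcal S(Z)$ of the full $M\times N$ array has entry $Z_{p-p'}$ for sensor positions $p,p'$.

A *design* is a real-linear map $\mathcal L$. Its number of measurements $m\ge1$ is its rank on conjugate-symmetric matrices. With $M'$ channels and a compression matrix $J$,

$$\mathcal L(Z)=J\mathcal S(Z)J^H,\qquad m\le M'^2.\tag{2}$$

If $J$ selects a sensor set $\Omega$, the data are the entries of $Z$ on the coarray $\Omega-\Omega$.

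With exact data, RR-D-ANM-R is

$$\min_{Z',u,v}\ \frac{u_0+v_0}{2}\quad\text{s.t.}\quad\begin{bmatrix}\mathrm T(u)&Z'\\Z'^H&\mathrm T(v)\end{bmatrix}\succeq0,\qquad\mathcal L(Z')=\mathcal L(Z).\tag{3}$$

This is [1, (34)] after the two diagonal blocks are multiplied by reciprocal constants. RR-D-ANM adds the constraint $\mathcal S(Z')\succeq0$. A program *recovers* the scene if $Z$ is the only optimal $Z'$.

Write $\|Z'\|_{\rm dec}$ for the least objective allowed by the PSD constraint in (3) when $Z'$ is fixed. The central $2\times2$ minor gives $\|Z'\|_{\rm dec}\ge|Z'_{00}|$. The blocks $ARA^H$ and $\bar BRB^T$ then show that

$$\|Z\|_{\rm dec}=Z_{00}=\sum_a r_a.\tag{4}$$

### B. Prior Art

*1) Sampling guarantees:* The 2D atomic norm recovers separated sources with random signs from a number of random samples that is nearly linear in $K$ [5]. Similar counts are stated for decoupled programs in [2, Theorem VI.1] and [1, Theorem 1]. We know of no earlier lower bound for (3) that holds for all designs and exceeds the order of the parameter count.

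*2) Quadratic barriers:* Convex relaxations of sparse phase retrieval and of simultaneously structured models can require quadratically many random measurements [7], [8]. Order $K^2$ Gaussian measurements suffice to recover a $K\times K$ orthogonal matrix by spectral norm minimization [6], a problem whose local geometry resembles that of Lemma 1 below. These results do not exclude a specially constructed design for (3).

*3) Borrowed tools:* The lower bound uses the stationarity argument for generic subspaces, due to Ådlandsvik and Nenashev and generalized by Blomenhofer and Casarotti [9]. The extremal choice in Appendix A is in the spirit of Harder–Narasimhan filtrations. The positive results use Gram-vector versions of the flat extension idea of Curto and Fialkow [10].

## III. Measurement Limits of the Decoupled Relaxation

### A. Ghost Components

The competitors of $Z$ will place signed power at the mismatched pairs $(f_a,g_b)$. Let $V$ be the span of the real coordinate functions of

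$$(f,g)\mapsto\mathcal L(\alpha(f)\beta(g)^T).$$

It is a space of real trigonometric polynomials with $\dim V\le m$. For $Q\in V$, put $Y_Q=[Q(f_a,g_b)]_{a,b=1}^K$.

Call a nonzero subspace $W\subset\mathbf 1^\perp\subset\mathbb R^K$ *blind* if, for every $Q\in V$, the form $(w,w')\mapsto w^TY_Qw'$ on $W$ is either zero or not symmetric.

**Lemma 1:** Let $K\le2\min\{M,N\}-1$, let the $f_a$ be distinct, and let the $g_a$ be distinct. If a blind subspace exists, then for all positive powers there is a conjugate-symmetric $Z'\neq Z$ with

$$\mathcal L(Z')=\mathcal L(Z),\qquad\|Z'\|_{\rm dec}=\|Z\|_{\rm dec}.\tag{5}$$

The same holds for every scene obtained by adding further sources.

*Proof:* Let the columns of $P$ be an orthonormal basis of $W$. Taking the skew-symmetric part is injective on the space $\{P^TY_QP:Q\in V\}$. The trace on this space is therefore a linear function of the skew-symmetric part. Hence some real skew-symmetric $\Theta$ satisfies $\langle\Theta,P^TY_QP\rangle=\mathrm{Tr}(P^TY_QP)$ for all $Q\in V$.

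Set $H=P(\Theta-I)P^T$. Then $\langle H,Y_Q\rangle=0$ for all $Q$, so $\mathcal L(AHB^T)=0$. Put $X=R+\epsilon H$ and $Z'=AXB^T$. For small $\epsilon>0$,

$$R-X^TR^{-1}X=2\epsilon PP^T-\epsilon^2H^TR^{-1}H\succeq0,$$

because $H=HPP^T$. A Schur complement, followed by congruence with $\mathrm{diag}(A,\bar B)$, gives

$$\begin{bmatrix}ARA^H&Z'\\Z'^H&\bar BRB^T\end{bmatrix}\succeq0.$$

Since $W\perp\mathbf 1$, we have $Z'_{00}=\mathbf 1^TX\mathbf 1=\sum_a r_a$, and (5) follows. The matrices $A$ and $B$ have full column rank and $H\ne0$, so $Z'\ne Z$. For a larger scene, add the contributions of the other sources to all four blocks. □

### B. Lower Bound for Every Design

**Theorem 1:** Let $\mathcal L$ be any design with $m$ measurements, and suppose that

$$\min\{K,\ 2M-1,\ 2N-1\}\ \ge\ 16\lceil\sqrt m\rceil+9.\tag{6}$$

Then, for almost all frequencies and all positive powers, some conjugate-symmetric $Z'\neq Z$ satisfies (5). In particular, RR-D-ANM-R does not recover the scene. Under (2), this holds for every $J$ when the left side of (6) is at least $16M'+9$.

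Symmetry of a $K\times K$ matrix imposes about $K^2/2$ equations, which suggests the order of the bound. This count is not a proof, since the scene has only $2K$ frequency parameters. Indeed, a design with $O(K)$ measurements can produce nonzero symmetric forms on $\mathbf 1^\perp$ for almost every scene. The next result shows that all such exceptions can be removed by giving up $O(\sqrt m)$ dimensions.

**Proposition 1:** Let $\nu\geq1$ be an integer, and let $V$ be a space of real rational functions of $(f,g)$ with $\dim V\le\nu^2$. There are spaces $\Phi\subset\mathbb R(f)$ and $\Psi\subset\mathbb R(g)$, both containing the constants, with $\dim\Phi+\dim\Psi\le\nu+2$ and the following property. For $K\ge16\nu+9$ and almost all $(f_a,g_a)_{a\le K}$, the subspace

$$W=\Big\{w\in\mathbb R^K:\ \sum_aw_a\phi(f_a)=\sum_aw_a\psi(g_a)=0\ \text{ for all }\phi\in\Phi,\ \psi\in\Psi\Big\}\tag{7}$$

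is blind.

*Proof:* See Appendix A. □

*Proof of Theorem 1:* Real trigonometric polynomials are rational functions of $\tan\pi f$ and $\tan\pi g$. Apply Proposition 1 with $\nu=\lceil\sqrt m\rceil$ to the first $16\nu+9$ sources, and then apply Lemma 1. □

For dense random compression, a short argument gives a smaller constant.

**Proposition 2:** Suppose that $\min\{K,M,N\}\ge\lceil\sqrt2M'\rceil+2$. Fix a scene with distinct $f_a$ and distinct $g_a$. For almost all $J\in\mathbb C^{M'\times MN}$, RR-D-ANM-R does not recover it.

*Proof:* By Lemma 1, we may assume $K=\lceil\sqrt2M'\rceil+2$, so $\binom{K-1}2\ge M'^2$. Let $h(f,g)$ be the steering vector of the full array multiplied by $J$. Then $V$ consists of the functions $h^H\Sigma h$ with $\Sigma$ Hermitian.

The $K^2$ steering vectors at the pairs $(f_a,g_b)$ are independent, so the values $h_{ab}=h(f_a,g_b)$ can be prescribed by choosing $J$. Let them vanish unless $a<b<K$, and let the remaining $h_{ab}h_{ab}^H$ span the Hermitian matrices. In the basis $e_a-e_K$ of $\mathbf 1^\perp$, each $\Sigma\ne0$ now gives a nonzero strictly triangular form.

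Thus the map from $\Sigma$ to the skew-symmetric part of its form is injective for one $J$. Its entries are real polynomials in $J$, so it is injective for almost all $J$. For these $J$, the space $\mathbf 1^\perp$ is blind. □

### C. A Design of Matching Order

Let $\mathbb D_\rho=\{(j,l)\in\mathbb Z^2:|j|+|l|\le\rho\}$. Observing $Z$ on this diamond gives $m=2\rho^2+2\rho+1$. Call a lag set *solid* if, together with $(j,l)$, it contains all $(j',l')$ with $|j'|\le|j|$ and $|l'|\le|l|$. Centered hole-free rectangles are examples.

**Theorem 2:** Suppose that the data are the entries of $Z$ on a lag set $\mathbb D\supset\mathbb D_\rho$, where $2\le\rho\le\min\{M,N\}-1$.

1. If $K\le2\rho-2$, RR-D-ANM-R recovers the scene for almost all frequencies and all positive powers.
2. Suppose also that $\mathbb D$ is solid, that $\mathbb D\not\supset\mathbb D_{\rho+1}$, and that $\rho\le\min\{M,N\}-2$. Then RR-D-ANM-R recovers no scene containing $2\rho+2$ sources with distinct $f_a$ and distinct $g_a$.

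*Proof:* See Appendix B. □

*Remark 1:* Under the conditions of part 2, all lags outside the largest inscribed diamond together raise the threshold by at most three sources. For a square coarray, these are about half of the lags. ■

**Corollary 1:** Let $25<K\le2\min\{M,N\}-4$. Let $m^\star$ be the least number of measurements with which some design makes RR-D-ANM-R recover almost all $K$-source scenes. Then

$$\frac{(K-25)^2}{256}<m^\star\le\frac{K^2}{2}+O(K).\tag{8}$$

The lower bound also holds if recovery is required only on a set of positive measure.

*Proof:* If $m\le(K-25)^2/256$, then (6) holds. For the upper bound, take $\mathbb D=\mathbb D_\rho$ with $\rho=\lceil K/2\rceil+1$. □

### D. Comparison With the Unrelaxed Program

**Theorem 3:** Let $\rho\ge2$ and $\min\{M,N\}\ge4\rho+1$. There is an array of $M'\le2\rho+O(\sqrt\rho)$ sensors such that, for almost all frequencies and all positive powers:

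1. RR-D-ANM-R recovers the scene if $K\le2\rho-2$.
2. RR-D-ANM recovers the scene if $K\le\lfloor(\rho+1)/2\rfloor^2$.

*Proof:* See Appendix C. □

Part 2 follows from standard nested-array and flat extension ideas and is included for comparison. When $\min\{M,N\}\ge8M'+5$, Theorems 1 and 3 show that deleting the constraint $\mathcal S(Z')\succeq0$ reduces the best achievable number of generic sources from order $M'^2$ to order $M'$.

## IV. Discussions

### A. The Published Sampling Guarantee

For $M=N$, [1, Theorem 1] asserts that RR-D-ANM-R returns $Z$ with probability at least $1-\delta$ from $N'\ge C\zeta K\log^2((2N-1)/\delta)$ independent isotropic measurements with incoherence $\zeta$. The sources must be separated by $3/N$ in each coordinate. Footnote 3 of [1] includes positive coefficients in this assertion.

Sample entries of $Z$ uniformly, so that $\zeta=1$. Take $K=\lfloor N/4\rfloor$, $\delta=1/2$ and the least permitted $N'$. Then $m\le2N'=O(N\log^2N)$, and (6) holds for large $N$. There are finitely many sampling patterns, and the separated scenes have positive measure. By Theorem 1, almost every separated scene is recovered under *none* of these patterns.

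The certificate sketched in [1] concerns the atomic norm, for which $\|\cdot\|_{\rm dec}$ is only a lower bound. The two norms agree at $Z$, but this does not control $\|\cdot\|_{\rm dec}$ at other feasible matrices.

### B. Scope of the Lower Bound

The matrices in (5) have the same objective and the same residual against any data. No noise tolerance or regularization weight can distinguish them.

However, Theorem 1 gives no lower bound on $\|Z'-Z\|$. The competitor also shares the true Toeplitz blocks, so the theorem does not rule out a separate pairing algorithm that returns to the data.

Some aperture condition is necessary, since a coarray containing every lag determines $Z$ for any $K$. Finally, the constant 16 is not claimed to be sharp. The best constant multiplying $\sqrt m$ lies between $\sqrt2$ and 16.

## V. Conclusion

For $K\le2\min\{M,N\}-4$, exact recovery of generic scenes by the decoupled relaxation takes $\Theta(K^2)$ measurements under the best design. A diamond coarray attains this order. In this range, no array or beamformer compensates for deleting the PSD constraint on the covariance.

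## Appendix A: Proof of Proposition 1

A statement holds *generically* if it holds outside a proper real algebraic set, which may depend on everything fixed earlier. All subspaces below arise from matrices with rational entries through sums, intersections, kernels and projections. They therefore have generic dimensions and rational bases. A rank condition that holds on a nonempty open set holds generically.

We use three facts.

- **(G1)** A $d$-dimensional space of univariate rational functions restricts injectively to $d$ generic points.
- **(G2)** Permuting the points preserves genericity.
- **(G3)** Suppose a subspace $X_t$ depends symmetrically on $t$ points and shrinks when a point is added. If $X_t$ and $X_{t+1}$ have the same generic dimension, then $X_t$ is generically independent of the points. Indeed, adding one point and deleting another leaves it unchanged. This is the stationarity argument of [9].

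### A. Choice of $\Phi$ and $\Psi$

Let $\Phi\subset\mathbb R(f)$ and $\Psi\subset\mathbb R(g)$ contain the constants and have finite dimensions $p$ and $q$. For a list $F$ of $s$ values of $f$ and a list $G$ of $t$ values of $g$, define

$$E_0(F,G)=\Phi|_F\otimes\mathbb R^G+\mathbb R^F\otimes\Psi|_G,\qquad E(F,G)=V|_{F\times G}+E_0(F,G).$$

Restriction to a smaller grid maps each of these spaces onto its counterpart. Let $\bar e(s,t)\le\nu^2$ be the generic dimension of $E/E_0$. For $s\ge p$ and $t\ge q$, the generic dimension of $E_0$ is $pt+qs-pq$.

Put $k_0=3\nu+2$, and choose $\Phi,\Psi$ to minimize the integer

$$\bar e(k_0,k_0)+\nu(p+q).\tag{9}$$

Comparison with the spaces of constants gives $p+q\le\nu+2$. In particular, $p,q\le\nu+1$, and both $k_0-p$ and $k_0-q$ exceed $2\nu$.

### B. Structure of One Additional Row or Column

Let $C(f;F,G)\subset\mathbb R^G$ consist of the rows at $f$ of those matrices in $E(F\cup f,G)$ that vanish on $F\times G$.

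**Lemma 2:** There are an integer $k\in[k_0,4\nu+2]$ and rational families of spaces

$$\Psi\subset\mathcal C_f\subset\mathbb R(g),\qquad\Phi\subset\mathcal C'_g\subset\mathbb R(f),$$

of dimensions $c\le q+\nu/2$ and $c'\le p+\nu/2$, such that the following hold for generic $F,G$ of length $k$ and generic $f,g$.

1. $C(f;F,G)=\mathcal C_f|_G$ and $C(f;F,G\cup g)=\mathcal C_f|_{G\cup g}$. The corresponding identities for columns hold with $\mathcal C'_g$.
2. Two matrices in $E(F\cup f,G)$ and $E(F,G\cup g)$ that agree on $F\times G$ have exactly one common extension in $E(F\cup f,G\cup g)$.

*Proof:* We first choose $k$. For $s\ge p$ and $t\ge q$, the generic dimension of $C$ is

$$c(s,t)=q+\bar e(s+1,t)-\bar e(s,t).$$

It is at least $q$, because $\Psi|_G\subset C$. It is nonincreasing in $s$, because $C$ shrinks when $F$ grows. Summing over $p\le s\le k_0$ gives $c(k_0,k_0)\le q+\nu/2$.

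On a generic grid with $s,t\ge k_0$, the space $E$ contains no matrix with exactly one nonzero entry. Otherwise, (G2) would make it the full matrix space, and $\bar e=(s-p)(t-q)>\nu^2$. Hence the restriction $C(f;F,G\cup g)\to C(f;F,G)$ is injective. Thus $c(s,t)$ is also nonincreasing in $t$ in this range. The column dimension $c'(s,t)$ has the same properties, with $p$ in place of $q$.

For $k\ge k_0$, the integers $c(k,k)+c'(k,k)$ are nonincreasing and lie in $[p+q,p+q+\nu]$. Choose $k\in[k_0,k_0+\nu]$ such that the values at $k$ and $k+1$ agree. Then $c(s,t)$ and $c'(s,t)$ take constant values $c$ and $c'$ for $s,t\in\{k,k+1\}$. Note that $2c,2c'\le k_0\le k$.

For part 2, the compatible pairs form a space of dimension $\dim E(F,G)+c+c'$. The space $E(F\cup f,G\cup g)$ has the same dimension. It maps injectively to the compatible pairs, since it contains no matrix with a single nonzero entry.

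For part 1, (G3) shows that $C(f;F,G)$ does not depend on $F$ when $|F|=k$ and $|G|\in\{k,k+1\}$. Call it $C(f;G)$. By (G2), its elements are determined by any $c$ coordinates, and these can be chosen freely.

When $|G|=k+1$, this space projects isomorphically onto the space of each sublist of length $k$. Exchanging points one at a time, we see that its projection to a sublist $G_1$ of length $c+1$ does not depend on the rest of $G$. Call this projection $\Pi(f;G_1)$.

Fix a generic list $G_0$ of length $c$. For $v\in\mathbb R^{G_0}$, define $\gamma_v(g)$ by

$$(v,\gamma_v(g))\in\Pi(f;G_0\cup g).$$

It is linear in $v$ and rational in $(f,g)$. Put $\mathcal C_f=\{\gamma_v:v\in\mathbb R^{G_0}\}$. This space contains $\Psi$.

A generic $G_1$ of length $c+1$ fits together with $G_0$ in a list of length $k+1$. Therefore $\Pi(f;G_1)=\mathcal C_f|_{G_1}$, and $\dim\mathcal C_f=c$. Comparing each coordinate with $c$ fixed coordinates now gives $C(f;G)=\mathcal C_f|_G$. Columns are treated in the same way. □

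### C. The Row Spaces Avoid Every Fixed Subspace

Fix a generic $G$ of length $k$. Let $\mathcal H=\mathbb R^G/\Psi|_G$, and let $\bar C_f$ be the image of $\mathcal C_f$ in $\mathcal H$.

**Lemma 3:** For each subspace $S\subset\mathcal H$ and generic $f$,

$$\dim(S\cap\bar C_f)\le\tfrac23\dim S.$$

*Proof:* First consider a function space $L$ with $\Psi\subset L\subset\mathbb R(g)$ and $\dim L\le c$. Put $\ell=\dim L-q$, and let $\ell'$ be the generic value of $\dim(L\cap\mathcal C_f)-q$. We claim that

$$\ell'\le\ell/2.\tag{10}$$

By Lemma 2 and restriction, on a generic $k_0\times k_0$ grid the space $E$ contains every matrix whose row at $f_a$ comes from $\mathcal C_{f_a}$ for each $a$. Consider those with $p$ prescribed zero rows and with each other row in a complement of $\Psi$ in $L\cap\mathcal C_{f_a}$. They form a space of dimension $(k_0-p)\ell'$.

This space meets $E_0$ trivially. Indeed, by (G1), a matrix in $E_0$ with $p$ zero rows has all its rows in the restriction of $\Psi$. On the other hand, the space lies in the enlarged $E_0$ obtained by replacing $\Psi$ with $L$. That replacement thus lowers $\bar e(k_0,k_0)$ by at least $(k_0-p)\ell'$. Minimality of (9) gives $(k_0-p)\ell'\le\nu\ell$, which proves (10).

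Now let $\sigma=\dim S$, and let $\tau$ be the generic dimension of $S\cap\bar C_f$. Fix a generic $f'$, and let $L$ be the preimage of $S\cap\bar C_{f'}$ in $\mathcal C_{f'}$. Then $\ell=\tau$. Since $2c\le k$, the space $\mathcal C_f+\mathcal C_{f'}$ restricts injectively to $G$ for generic $f$. Hence

$$\ell'\ge\dim(S\cap\bar C_{f'}\cap\bar C_f)\ge2\tau-\sigma.$$

Together with (10), this gives $\tau\le2\sigma/3$. □

**Lemma 4:** Fix a space $\mathcal B\subset\mathbb R(g)$ of dimension $n$, and take at least $3n+\dim\mathcal H+1$ generic pairs $(f_a,g_a)$. If $\Gamma\in\mathcal B\otimes\mathcal H$ satisfies $\Gamma(g_a)\in\bar C_{f_a}$ for all $a$, then $\Gamma=0$.

*Proof:* Let $X_t$ be the solution space for the first $t$ pairs. Let $\sigma_t$ be the generic dimension of $X_t(g)=\{\Gamma(g):\Gamma\in X_t\}$. These integers are nonincreasing and lie between $0$ and $\dim\mathcal H$. Hence $\sigma_t=\sigma_{t+1}=:\sigma$ for some $t$ with $3n<t\le3n+\dim\mathcal H+1$. By (G3), $X_t(g)$ is a space $S_g$ that does not depend on the pairs.

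Let $X^*$ consist of all $\Gamma\in\mathcal B\otimes\mathcal H$ with $\Gamma(g)\in S_g$ for generic $g$. This fixed space contains $X_t$. By (G1), $\dim X^*\le n\sigma$.

For $0\le i<t$, we have $X_t\subset X^*\cap X_i\subset X^*$. The values of $X^*\cap X_i$ at a generic $g$ therefore fill $S_g$. Since $X^*\cap X_i$ depends only on the first $i$ pairs, this applies to $g=g_{i+1}$. By Lemma 3, imposing the next condition lowers the dimension by at least $\sigma/3$.

Thus $t\sigma/3\le n\sigma$. Since $t>3n$, we get $\sigma=0$, and so $X_t=0$. □

### D. Reduction to One Special Configuration

Partition the $K$ indices into sets $I$, $I'$ and $I''$, with $|I|=|I'|=k$. Put $F=(f_a)_{a\in I'}$ and $G=(g_b)_{b\in I}$. From now on, $E$ and $E_0$ without arguments refer to the whole $K\times K$ grid. Every matrix in $E_0$ gives the zero form on the space $W$ of (7).

Let $\hat E$ consist of the matrices whose submatrix on $(I'\cup a)\times(I\cup b)$ lies in $E(F\cup f_a,G\cup g_b)$ for all $a\notin I'$ and $b\notin I$. Then $E\subset\hat E$.

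Suppose each of these tuples $(F,G,f_a,g_b)$ is generic. This permits repetitions among the $f_a$ with $a\notin I'$, and among the $g_b$ with $b\notin I$. By Lemma 2, an element of $\hat E$ is obtained by choosing its block on $I'\times I$ and extending that block independently to each new row and each new column. All remaining entries are then determined. Consequently,

$$\dim\hat E=\dim E(F,G)+(K-k)(c+c').\tag{11}$$

Moreover, the elements that vanish on $I'\times I$ have the form

$$Y_{ab}=\gamma_a(g_b)+\gamma'_b(f_a),\tag{12}$$

where $\gamma_a\in\mathcal C_{f_a}$ and $\gamma'_b\in\mathcal C'_{g_b}$, with $\gamma_a=0$ for $a\in I'$ and $\gamma'_b=0$ for $b\in I$.

Consider the configuration

$$f_a=f^*\ \ (a\in I),\qquad g_b=g^*\ \ (b\in I'),\tag{13}$$

in which $F,G,f^*,g^*$ are generic and the pairs indexed by $I''$ are then chosen generically.

Near (13), the dimensions of $\hat E$ and $E_0$ are constant, by (11) and (G1). The dimension of $W^\perp$ is always at most $p+q-1$. Equality holds at (13): if $\phi(f_a)=\psi(g_a)$ for all $a$, then $\psi$ is constant on $G$, and so both functions are constant. Hence equality also holds nearby. The spaces $\hat E$, $E_0$ and $W$ therefore vary continuously near (13).

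It now suffices to prove the following statement at (13):

$$Y\in\hat E\ \text{ and }\ Y\text{ is symmetric on }W\quad\Longrightarrow\quad Y\in E_0.\tag{14}$$

Indeed, (14) says that a linear map on $\hat E/E_0$ is injective, so it persists on an open set of configurations. Its restriction to $E$ then holds generically. Since $\dim W\ge K-\nu-1>0$ and $W\perp\mathbf 1$, this makes $W$ blind.

### E. Proof of (14)

Let $W_1$ consist of the vectors supported on $I$ and orthogonal to $\Psi|_G$. Let $W_1'$ consist of those supported on $I'$ and orthogonal to $\Phi|_F$. At (13), both lie in $W$.

Two rows of $Y$ indexed by $I$ have the same value $f^*$. By part 1 of Lemma 2, their difference is the value vector of one function in $\mathcal C_{f^*}$. The entries of any $w\in W_1$ sum to zero, so

$$w^TY=(\eta_w(g_b))_{b\le K}\quad\text{for some }\eta_w\in\mathcal C_{f^*}.\tag{15}$$

This vector is constant on $I'$. Thus $w^TYw'=0$ for all $w'\in W_1'$, and symmetry gives $w'^TYw=0$. The block of $Y$ on $I'\times I$ therefore lies in $E_0(F,G)$. After subtracting an element of $E_0$, we may assume that this block vanishes. Both (12) and (15) apply to the new $Y$.

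For $w\in W_1$, symmetry gives $(Y-Y^T)w\in W^\perp$. By (12) and (15), there are $\phi_w\in\Phi$ and $\psi_w\in\Psi$ such that

$$\sum_{b\in I}w_b\gamma_a(g_b)=\eta_w(g_a)+\psi_w(g_a)+\phi_w(f_a)\qquad\text{for all }a.\tag{16}$$

For $a\in I'$, the left side vanishes and $g_a=g^*$. Hence $\phi_w$ is constant on $F$, and so it is constant. The right side of (16) is thus a single function in $\mathcal C_{f^*}$ evaluated at $g_a$.

The space $W_1$ is the dual of $\mathcal H$. Letting $w$ run through a basis, we obtain $\Gamma\in\mathcal C_{f^*}\otimes\mathcal H$ such that $\Gamma(g_a)$ is the class of $\gamma_a|_G$ for every $a$. In particular, $\Gamma(g_a)\in\bar C_{f_a}$.

We have $3c-q\le7\nu/2+2$ and $k\le4\nu+2$. The hypothesis $K\ge16\nu+9$ therefore gives

$$|I''|=K-2k\ge3c+(k-q)+1.$$

Lemma 4, applied to the pairs in $I''$, shows that $\Gamma=0$. By (G1), $\gamma_a\in\Psi$ for all $a$. Interchanging rows and columns gives $\gamma'_b\in\Phi$ for all $b$. By (12), $Y\in E_0$. □

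## Appendix B: Proof of Theorem 2

*Part 1.* Take an optimal point of (3), and write its block matrix as the Gram matrix of vectors $x_j$ for $|j|<M$ and $y_l$ for $|l|<N$. Thus

$$\langle x_j,x_{j'}\rangle=u_{j-j'},\qquad\langle y_l,y_{l'}\rangle=v_{l-l'},\qquad\langle x_j,y_l\rangle=Z'_{jl}.$$

The true scene corresponds to the following vectors in $\mathbb C^K$:

$$x_j^\circ=(\sqrt{r_a}\,e^{2\pi\mathrm ijf_a})_a,\qquad y_l^\circ=(\sqrt{r_a}\,e^{-2\pi\mathrm ilg_a})_a.$$

Distinct characters are linearly independent functions. Hence, for almost all frequencies, any $K$ of these vectors that come from distinct characters span $\mathbb C^K$.

The entry $Z_{00}$ is observed, so (4) and optimality give $\|x_0-y_0\|^2=u_0+v_0-2Z_{00}=0$. Therefore $u_j=Z'_{j0}$ and $v_l=\overline{Z'_{0l}}$. With $t=\lfloor\rho/2\rfloor$, the vectors whose indices have absolute value at most $t$ have the true Gram matrix. They involve $4t+1\ge K$ distinct characters. There is thus an isometry $\iota$ defined on $\mathbb C^K$ with

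$$x_j=\iota x_j^\circ,\qquad y_l=\iota y_l^\circ\qquad(|j|,|l|\le t).\tag{17}$$

We extend (17) from $t$ to $t+1$ for all indices within range. The inner product of $x_{t+1}$ takes its true value against two groups of vectors:

- the $x_j$ with $1-t\le j\le t$, because (17) fixes $u_s$ for $|s|\le2t$;
- the $y_l$ with $1\le|l|\le\rho-t-1$, because these lags are observed.

All these vectors satisfy (17), since $\rho-t-1\le t$. They involve at least $2\rho-2\ge K$ distinct characters, so they span $\iota(\mathbb C^K)$. The projection of $x_{t+1}$ onto this space is therefore $\iota x_{t+1}^\circ$. Both vectors have squared norm $Z_{00}$, so they are equal. The same argument applies to $x_{-t-1}$ and $y_{\pm(t+1)}$. By induction, $Z'=Z$.

*Part 2.* By solidity, some $(j_0,l_0)\notin\mathbb D$ has $j_0,l_0\ge0$ and $j_0+l_0=\rho+1$, and every observed lag has $|j|<j_0$ or $|l|<l_0$.

Let $\Phi$ and $\Psi$ be the real trigonometric polynomials of degrees below $j_0$ and $l_0$, respectively. Their value vectors on the $2\rho+2$ sources span a space that contains $\mathbf 1$ and has dimension at most $2\rho+1$. The space $W$ in (7) is then nonzero, and every $Y_Q$ gives the zero form on it. Lemma 1 applies. □

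## Appendix C: Proof of Theorem 3

The translates of $\mathbb D_h$ by the lattice $\Lambda$ generated by $(h+1,h)$ and $(-h,h+1)$ tile $\mathbb Z^2$ [11]. Take $h=\lceil\sqrt{\rho/2}\rceil$. Let $\Omega$ consist of $\mathbb D_h$ and one point from each nonzero pair $\pm\lambda$ in $\Lambda\cap\mathbb D_{\rho+h}$. A translate of $\Omega$ fits in the aperture, and disjointness of the tiles gives

$$|\Omega|\le|\mathbb D_h|+\frac{|\mathbb D_{\rho+2h}|}{2|\mathbb D_h|}=2\rho+O(\sqrt\rho).$$

Each point of $\mathbb D_\rho$ equals $\lambda-z=(-z)-(-\lambda)$ for some $z\in\mathbb D_h$ and $\lambda\in\Lambda\cap\mathbb D_{\rho+h}$. Hence $\Omega-\Omega\supset\mathbb D_\rho$, and part 1 follows from Theorem 2.

For part 2, put $n=\lfloor(\rho+1)/2\rfloor$, and let $Z'$ be feasible for RR-D-ANM. Write $\mathcal S(Z')$ as the Gram matrix of vectors indexed by the positions of the full array. For almost all frequencies, the true vectors in each $n\times n$ window span $\mathbb C^K$.

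Two windows that differ by a unit shift involve only lags with $|j|+|l|\le2n-1\le\rho$. Their union therefore has the true Gram matrix. Thus each window defines an isometry on $\mathbb C^K$, and adjacent windows define the same one. It follows that $\mathcal S(Z')=\mathcal S(Z)$, so $Z'=Z$. □
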